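# On cutting planes for real polyhedra

Claude

*Autonomous unpublished manuscript*

We characterize the finite spanning sets of real vectors with the following property: the cutting plane method reaches, in finitely many rounds, the closed integer hull of every pointed full-dimensional polyhedron whose facets are orthogonal to vectors in the set. The condition is Diophantine, and when it holds the number of rounds is bounded independently of the right-hand sides. All finite sets of rational vectors satisfy it, and so do certain irrational ones.

## 1. Introduction

For $K\subset\mathbb R^n$ let $K_I$ be the *closed* convex hull of the lattice points in $K$.¹ Let $K'$ consist of the points satisfying $cx\le\lfloor\delta\rfloor$ whenever $c$ is integral and $cx\le\delta$ holds on $K$. Put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})'$. The *rank* of $K$ is the least $t$ with $K^{(t)}=K_I$.

Schrijver [11], extending Chvátal [2], proved that if $P$ is a rational polyhedron, then so is $P'$, and $P$ has finite rank. Cook, Gerards, Schrijver and Tardos [5] bounded the rank of $\{x\mid Ax\le b\}$ in terms of the rational matrix $A$ alone. For polytopes in the unit cube the largest rank is now known to be of order $n^2$ (Del Pia [7]). In real space, $K'$ is a rational polyhedron if $K$ is compact and convex (Dadush, Dey and Vielma [6]; cf. [1, 8]), or the sum of such a set and a rational polyhedral cone (Zhu [13]). So these sets have finite rank too.

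None of this covers polyhedra with an irrational recession cone, nor does it bound the rank for an irrational matrix uniformly in the right-hand side. We show that one number governs both questions.

Let $\mathcal A$ be a finite or infinite set of nonzero vectors in $\mathbb R^n$. An *$\mathcal A$-polyhedron* is an intersection of finitely many half-spaces $ax\le b$ or $ax\ge b$, with $a\in\mathcal A$ and $b$ real. Consider all sums

$$|\lambda_1a_1d|+\dots+|\lambda_ka_kd|, \tag{1}$$

where $a_1,\dots,a_k\in\mathcal A$ are linearly independent, the $\lambda_j$ are real, and both $c=\lambda_1a_1+\dots+\lambda_ka_k$ and $d$ are integral. Let $\kappa=\kappa(\mathcal A)$ be the infimum of $1$ and all nonzero sums (1).

Call a polyhedron *admissible* if it is bounded, or if its lineality space and the direction space of its affine hull are rational. All rational polyhedra are admissible, and so are all pointed full-dimensional ones. For spanning $\mathcal A$ we prove that the supremum $r(\mathcal A)$ of the ranks of the admissible $\mathcal A$-polyhedra satisfies

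$$\frac1{2\kappa}\le r(\mathcal A)\le\frac{\gamma(n)}{\kappa^{\,n-1}}. \tag{2}$$

If moreover $\mathcal A$ is finite and $\kappa=0$, then a single translated simplicial cone already has infinite rank. Admissibility cannot be dropped: the ray of slope $\sqrt2$ in [11] has infinite rank, although it can be described by normals with $\kappa>0$.

A finite set of rational vectors has $\kappa>0$, so (2) contains the finiteness theorems of [11] and [5]. Irrational examples, and an equivalence with Littlewood's conjecture, are given in Section 4. The nearest earlier result of a Diophantine kind that we know is that of German [10], who characterized irrational lattices of positive norm minimum by the boundedness of the facet determinants of their Klein polyhedra.

¹ A subspace is *rational* if it is spanned by integral vectors. An inequality $cx\le\delta$ or equation $cx=\delta$ is *integral* if $c$ and $\delta$ are. A polyhedron is *pointed* if it contains no line. Balls are closed. For polyhedral theory see [12].

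## 2. Three preliminaries

(i) By Cook, Coullard and Turán [4] (cf. [12, Theorem 23.3]) there is an integer $\tau=\tau(n)$ such that $Q^{(\tau-1)}=\emptyset$ for every rational polyhedron $Q\subset\mathbb R^n$ without lattice points. We use the following known consequence.

**(3)** *Let $Q$ be a rational polyhedron, $cx\le\delta$ an integral inequality valid on $Q_I$, and $g$ a positive integer with $cx\le\delta+g$ on $Q$. Then $cx\le\delta$ holds on $Q^{(g\tau)}$.*

Indeed, let $H$ be the hyperplane $cx=\delta+g$. By the proof of Theorem 2 in [11], $Q^{(\tau-1)}\cap H\subset(Q\cap H)^{(\tau-1)}=\emptyset$. As $Q^{(\tau-1)}$ is a polyhedron, $cx\le\delta+g-1$ holds on $Q^{(\tau)}$. Now repeat.

(ii) Let $L$ be a lattice of full rank in a normed space of dimension at most $n$. A *dual vector* is a linear function with integer values on $L$, measured in the dual norm. Apply Hermite's basis reduction (cf. [12, Section 6.2]) to a Euclidean norm that approximates the given norm within a factor $\sqrt n$. This yields a basis $(d_i)$ of $L$ whose dual basis $(c_i)$ satisfies $\|d_i\|\,\|c_i\|\le\beta$, where $\beta=\beta(n)\ge1$. Every point is within $\frac12\sum\|d_i\|$ of $L$, and hence:

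**(4)** *If a ball of radius $r$ misses $L$, then $\|c_i\|\le n\beta/r$ for some $i$.*

We also need the following estimate.

**(5)** *Suppose that a ball of radius $1/(3n)$ misses $L$, and let $0<\rho\le1$. Let $U$ be a subspace which is spanned by vectors of $L$ of norm at most $2n$, and which contains all vectors of $L$ of norm at most $\rho$. Then the linear functions vanishing on $U$ are spanned by dual vectors of norm at most $\beta_1(n)\rho^{1-n}$.*

To see this, let $S=\{i\mid d_i\notin U\}$, so that $\|c_i\|\le\beta/\rho$ for $i\in S$. The functions in question are the sums $\sum_{i\in S}x_ic_i$ with $\sum x_i(c_iu)=0$ for each of the given spanning vectors $u$. The coefficient $c_iu$ is an integer of absolute value at most $2n\|c_i\|$.

By Cramer's rule the solutions are spanned by integral solutions of the following form: $x$ vanishes outside some $T\subset S$, and for $i\in T$, $\pm x_i$ is a minor with column set $T\setminus\{i\}$. The corresponding dual vector has norm at most $n\cdot n!\,(2n)^n\prod_{i\in T}\|c_i\|$. Each factor is at most $\beta/\rho$. If there are $n$ factors, one of them is at most $3n^2\beta$, by (4). This proves (5).

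(iii) We use Kronecker's theorem in the following form: if $C$ is a convex cone and $V$ is the smallest rational subspace containing it, then $C+(V\cap\mathbb Z^n)$ is dense in $V$. (The closure of the image of $C$ in the torus $V/(V\cap\mathbb Z^n)$ is a compact semigroup, hence a subgroup. It contains the image of the span of $C$, on which no nontrivial character is trivial.)

## 3. Theorems

**Theorem 1.** *For each $n$ there is a number $\gamma(n)$ such that, if $\mathcal A\subset\mathbb R^n$ has $\kappa=\kappa(\mathcal A)>0$, then every admissible $\mathcal A$-polyhedron has rank at most $\gamma(n)\kappa^{1-n}$.*

**Proof.** Rescaling vectors does not affect $\kappa$, so we take $\mathcal A$ closed under multiplication by nonzero reals. Let $P=\{x\mid a_jx\le b_j,\ j=1,\dots,m\}$ be nonempty, with $a_j\in\mathcal A$, and write $s_j(x)=b_j-a_jx$.

We first reduce to pointed full-dimensional $P$. Factoring out the rational lineality space commutes with the operations $K'$ and $K_I$ and does not decrease $\kappa$. So let $P$ be pointed. It then suffices to treat a larger polyhedron with the same lattice points.

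If $P$ is bounded, increase all $b_j$ slightly. Otherwise let $E$ index the slacks $s_j$ vanishing on $P$, and increase $b_j$ slightly for $j\in E$. Some combination of these slacks with positive coefficients is identically zero, so they are all small on the enlarged polyhedron. The $a_j$ with $j\in E$ span a rational subspace, so the vectors $(s_j(x))_{j\in E}$, $x\in\mathbb Z^n$, form a translate of a discrete group. Hence no lattice point is gained.

So let $P$ be pointed and full-dimensional. The $a_j$ generate a full-dimensional cone, so $P$ is an intersection of rational half-spaces, and $P'\subset P$. The following two assertions are proved below.

**(A)** *There is a positive integer $g\le\gamma_1(n)\kappa^{1-n}$ such that the following holds for every bounded full-dimensional $\mathcal A$-polyhedron $Q$. If $Q_I=\emptyset$, then some nonzero integral $c$ varies by at most $g-1$ over $Q$. Otherwise let $W$ be the affine hull of $Q_I$. Then $W$ is determined by integral equations $cx=\delta$ with $|cx-\delta|\le g$ on $Q$, and $Q_I$ is determined within $W$ by integral inequalities $cx\le\delta$ with $cx\le\delta+g$ on $Q\cap W$.*

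**(B)** *If an integral inequality $cx\le\delta$ is valid on $P_I$, and $c\ne0$ is bounded above on $P$, then it is valid on $\tilde P_I$ for some rational polyhedron $\tilde P\supset P$.*

Apply (A) to the polytopes $P_N=\{x\in P\mid s_j(x)\le N\text{ for all }j\}$, for large integers $N$. They all contain one fixed ball, and only finitely many integral vectors vary by at most $2g$ over this ball.

If $P_I=\emptyset$, it follows that one nonzero integral $c$ varies by at most $g-1$ over all of $P$. Let $\delta$ be the largest integer less than $\min_P cx$. Applying (3) to $\tilde P\cap\{x\mid cx\le\delta+g\}$ shows that $cx\le\delta$ on $P^{(g\tau)}$, so this set is empty.

Now let $P_I\neq\emptyset$, with affine hull $W$. One system of equations for $W$ serves for infinitely many $N$, and hence satisfies $|cx-\delta|\le g$ on $P$. By (B) and (3),
$$P^{(g\tau)}\subset P\cap W.$$
It also follows that $P$ and $P\cap W$ have the same recession cone.

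Let $x_0\notin P_I$ be interior to $P\cap W$ relative to $W$. For each large $N$, (A) gives an integral function $\delta-cx$ which is nonnegative on $(P_N)_I$, negative at $x_0$, and at least $-g$ on $P_N\cap W$. These functions are at most $g$ in absolute value on a fixed ball about $x_0$ in $W$, so they have only finitely many restrictions to $W$. Hence one of them is nonnegative on $P_I$ and at least $-g$ on $P\cap W$. Its vector $c$ is bounded above on $P$, so (B) applies. Using (3) for
$$\tilde P\cap W\cap\{x\mid cx\le\delta+g\},$$
we find that $x_0\notin P^{(2g\tau)}$.

The set $P^{(2g\tau)}$ is convex, and it contains $P_I$, which is closed and has interior points relative to $W$. If it were larger than $P_I$, it would contain such a point $x_0$. So $P^{(2g\tau)}=P_I$, as required.

*Proof of (B).* We begin with an observation. If an integral vector is a combination of independent vectors $a_1,\dots,a_k\in\mathcal A$ with all coefficients nonzero, then these vectors span a rational subspace. For since $\kappa>0$, the image of $\mathbb Z^n$ under $d\mapsto(a_1d,\dots,a_kd)$ is discrete, so the kernel has rank $n-k$.

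Let $C$ be the recession cone of $P$, and let $F$ be its face $\{r\in C\mid cr=0\}$. Let $J$ index the $a_j$ vanishing on $F$; these span $F^\perp$. Choose $r_0\in F$ with $a_jr_0<0$ for all $j\notin J$. Let $M$ be the span of the integral vectors in $F^\perp$. Then $c\in M$, and $M^\perp$ is the smallest rational subspace containing $F$. Put $J_1=\{j\in J\mid a_j\in M\}$ and $J_2=J\setminus J_1$.

By the observation, every basis of $F^\perp$ chosen among the $a_j$, $j\in J$, contains a basis of $M$. Taking a basis with as many indices in $J_2$ as possible, we obtain
$$F^\perp=M\oplus\operatorname{span}\{a_j\mid j\in J_2\}.$$
So by adding a vector of $M^\perp$ to a point, we can give $(a_jx)_{j\in J_2}$ the value it has at any other point.

Let $R=\{x\mid a_jx\le b_j,\ j\in J_1\}$, and let $q$ be a lattice point of $R$. Consider the set
$$\{e\in M^\perp\mid a_j(q+e)<b_j\text{ for all }j\notin J_1\}.$$
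It is nonempty: first match an interior point of $P$ on $J_2$, and then add a large multiple of $r_0$. It is open in $M^\perp$ and closed under addition of $F$. By (iii) of Section 2, applied to $-F$, it contains an integral vector $e$. Then $q+e\in P$, so $cq=c(q+e)\le\delta$. Thus $cx\le\delta$ is valid on $R_I$.

Next let $r$ be a recession direction of $R$ with $cr\ge0$. The same two steps move $r$ into $C$ by a vector of $M^\perp$. The result lies in $F$, so $r\in M^\perp$. This means that $c$ is interior, relative to $M$, to the cone generated by the $a_j$, $j\in J_1$.

Choose finitely many rational vectors of this cone which generate a cone with $c$ in its interior. They are bounded above on $R$. So they give a rational polyhedron containing $R$ whose part with $cx\ge\delta+1$ is bounded modulo $M^\perp$. That part contains finitely many lattice points modulo $M^\perp$, none of them in $R$. Each can be excluded by one more half-space containing $R$ with rational normal in $M$. This gives $\tilde P$.

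For (A) we need one further assertion, which is the main step. It says that a very short lattice vector lies in a subspace in which the lattice is dense, and along which the constraints almost split off.

**(C)** *There is a number $\theta=\theta(n)$, $0<\theta\le1$, with the following property. Let $A\subset\mathcal A$ be finite and spanning, let $\|z\|=\max_{a\in A}|az|$, and let $d\neq0$ be integral with $\|d\|\le\theta\kappa$. Then $d$ lies in a subspace $Y$ such that for each $z\in\mathbb R^n$ with $\|z\|\le2n$ there is an integral $e\in Y$ with $|a(e-z)|\le\frac15$ for all $a\in A$ not vanishing on $Y$.*

*Proof of (C).* Choose a basis $h_1,\dots,h_n$ in $A$ with largest absolute determinant, and write vectors as $w=\sum w[i]h_i$. Then $|a[i]|\le1$ for all $a\in A$.

For $\varepsilon>0$ let $G_\varepsilon$ be the digraph on $\{1,\dots,n\}$ with an arc from $i$ to $j\ne i$ whenever some $a\in A$ has $a[i]\ne0$ and $|a[j]|\ge\varepsilon$. Put
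$$\varepsilon_0=\frac1{20n^2},\qquad \varepsilon_{l+1}=\frac{\varepsilon_l^n}{2\cdot n!},\qquad \theta=\frac{\varepsilon_{n^2}}{21n^4\beta}.$$
The graphs $G_{\varepsilon_l}$ increase with $l$. So for some $l<n^2$ the numbers $\varepsilon=\varepsilon_l$ and $\varepsilon'=\varepsilon_{l+1}$ give the same graph $G$.

Let $I_0=\{i\mid h_id\ne0\}$, let $I$ be the set of vertices reachable from $I_0$ in $G$, and put
$$Y=\{y\mid h_iy=0\text{ for }i\notin I\}.$$
Then $d\in Y$. If $a\in A$ does not vanish on $Y$, then $|a[j]|<\varepsilon$ for all $j\notin I$.

Let $c$ be an integral vector not vanishing on $Y$, and let $\mu=\max_{i\in I}|c[i]|$. We claim that

$$\kappa\le 2n^2\mu\|d\|/\varepsilon'. \tag{6}$$

We exchange along a shortest path, as in matroid intersection. Let $i_0,\dots,i_k$ be a shortest path in $G$ from $I_0$ to $\{i\mid c[i]\ne0\}$. If $k=0$, the expansion of $c$ in the $h_i$ gives a nonzero sum (1) that is at most $n\mu\|d\|$, and (6) follows.

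Let $k\ge1$. Then $c[i]=0$ for $i\in I_0$ and for $i=i_1,\dots,i_{k-1}$. Let $a_r\in A$ produce the arc from $i_{r-1}$ to $i_r$. As the path is shortest,
$$a_r[i_s]=0\quad(s<r-1),\qquad |a_r[i_s]|<\varepsilon'\quad(s>r).$$
In the determinant of $(a_r[i_s])_{r,s=1}^k$ the diagonal term has absolute value at least $\varepsilon^n$, and every other term less than $\varepsilon'$. So the determinant is at least $\varepsilon^n/2$ in absolute value. Replacing $h_{i_1},\dots,h_{i_k}$ by $a_1,\dots,a_k$ therefore gives a basis. Write
$$c=\sum_r t_ra_r+\sum_{i\ne i_1,\dots,i_k}u_ih_i .$$
Cramer's rule gives $|t_r|\le\mu/\varepsilon'$, and hence $|u_i|\le n\mu/\varepsilon'$ for $i\in I_0$. Since $h_id=0$ for $i\notin I_0$, the sum (1) of this expansion is at most the right-hand side of (6).

It remains to see that this sum is nonzero. If $t_1=0$, the coordinates $i_1,\dots,i_{k-1}$ give successively $t_2=\dots=t_k=0$, contradicting $c[i_k]\ne0$. So $t_1\ne0$, and $u_{i_0}=-t_1a_1[i_0]\ne0$. Thus the term $u_{i_0}h_{i_0}d$ is nonzero, which proves (6).

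By (6) and the choice of $\theta$ we have $\mu>10n^2\beta$. So the restrictions of the integral vectors to $Y$ form a discrete group. Hence $Y\cap\mathbb Z^n$ is a lattice of full rank in $Y$, with these restrictions as dual vectors. By (4), this lattice meets every ball of radius $1/(10n)$ in $Y$, for the norm $\max_{i\in I}|h_iy|$.

Given $z$, we can therefore choose an integral $e\in Y$ with $|h_i(e-z)|\le1/(10n)$ for $i\in I$. If $a\in A$ does not vanish on $Y$, then
$$|a(e-z)|\le n\cdot\frac1{10n}+n\varepsilon\cdot2n\le\frac15 .$$

*Proof of (A).* We now write $a_j$ and $s_j$ for the normals and slacks of $Q$. After a slight enlargement that adds no lattice points, all lattice points of $Q$ are interior.

Given an interior point $y$, rescale the inequalities so that all $s_j(y)=1$, and put $\|z\|=\max_j|a_jz|$. We call this the *norm at $y$*. The unit ball about $y$ lies in $Q$, and $\|x-y\|\le n$ whenever $0\le s_j(x)\le n+1$ for all $j$. If $d\ne0$ is integral with $\|d\|\le\theta\kappa$, then (C), applied with $z=u-p$, gives a subspace $Y\ni d$ with the following property.

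**(7)** *Let $p$ be a lattice point of $Q$, and let $u$ satisfy $\|u-p\|\le2n$ and $s_j(u)\ge\frac12$ for all $j$. Then $Q\cap(p+Y)$ contains a lattice point $p(u)$ with $|s_j(p(u))-s_j(u)|\le\frac15$ whenever $a_j$ does not vanish on $Y$.*

The point $p(u)$ lies in $Q$ because its other slacks equal those of $p$.

First let $y$ be the centroid of $Q$. Then $s_j\le n+1$ on $Q$, so $Q$ has diameter at most $2n$. If $Q_I=\emptyset$, then (4) gives a nonzero integral vector varying by at most $2n^2\beta$ over $Q$.

Otherwise let $U$ be the direction space of $W$. To find the equations we may assume $U\ne\mathbb R^n$. Then the unit ball about $y$ contains a ball of radius $\frac13$ which misses $W$, and hence misses $\mathbb Z^n$. The space $U$ is spanned by integral vectors of norm at most $2n$.

We show that $U$ contains every integral $d\ne0$ with $\|d\|\le\theta\kappa$. Take $Y$ and $p$ as in (7). For each $w\in Y$ of norm $\frac12$, the vector $p(y+w)-p(y)$ belongs to $U\cap Y$ and is within $\frac25$ of $w$. If $U\cap Y$ were a proper subspace of $Y$, some such $w$ would have distance $\frac12$ from it. So $Y\subset U$. Now (5) gives integral equations for $W$ with $|cx-\delta|\le2n\beta_1(\theta\kappa)^{1-n}$ on $Q$.

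Next let $k=\dim W\ge1$, and let $cx\le\delta$ define a facet of $Q_I$, containing affinely independent lattice points $p_1,\dots,p_k$. Let $v$ maximize $cx$ over $Q\cap W$. Then $cv>\delta$, as the $p_i$ are interior to $Q$. This time we use the norm at
$$y=(v+p_1+\dots+p_k)/(k+1).$$
The points $v,p_1,\dots,p_k$ are within distance $n$ of $y$. By linear programming duality there are an index set $J$ and numbers $\lambda_j>0$ with $s_j(v)=0$ for $j\in J$, and

$$c(v-x)=\sum_{j\in J}\lambda_js_j(x)\qquad(x\in W). \tag{8}$$

Taking $x=y$ gives $cy-\delta=\frac1k\sum\lambda_j$. Also $|cz|\le\|z\|\sum\lambda_j$ for $z$ parallel to $W$. So the ball of radius $1/(3n)$ about $y$ in $W$ lies in $Q$ and satisfies $cx>\delta$. Hence it contains no lattice point.

Suppose that $d$ is integral and parallel to $W$, with $\|d\|\le\theta\kappa$ and $cd\ne0$. Take $Y$ as in (7), and let $J^*$ consist of those $j\in J$ for which $a_j$ does not vanish on $Y$. By (8), $J^*\ne\emptyset$. Put $f=\sum_{j\in J^*}\lambda_js_j$. Since $f(v)=0$, some $p=p_i$ has $f(p)\ge f(y)>0$. Apply (7) to this $p$ and $u=(v+y)/2$. Then
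$$f(p(u))\le\left(\tfrac12+\tfrac15\right)f(y)<f(p),$$
while the remaining terms of (8) are the same at $p(u)$ as at $p$. As a lattice point of $Q$, $p(u)$ lies in $W$. So (8) gives $c\,p(u)>cp=\delta$, a contradiction.

Thus (5) applies to the lattice of integral vectors parallel to $W$, with $U$ spanned by the $p_i-p_1$. It gives a dual vector of norm at most $\beta_1(\theta\kappa)^{1-n}$ which, on this lattice, is a positive multiple of $c$. Extend it to an integral vector $\bar c$. The inequality $\bar cx\le\bar cp_1$ defines the same facet, and it is violated by at most $2n\beta_1(\theta\kappa)^{1-n}$ on $Q\cap W$. This proves (A), and the theorem. ∎

**Theorem 2.** *Let $\mathcal A$ span $\mathbb R^n$, and let $\kappa=\kappa(\mathcal A)$.*

(a) *If $2t\kappa<1$, then some parallelepiped $P$ is an $\mathcal A$-polyhedron with $P^{(t)}\ne P_I$.*

(b) *If $\mathcal A$ is finite and $\kappa=0$, then some translate $P$ of a full-dimensional simplicial cone is an $\mathcal A$-polyhedron with $P^{(t)}\ne P_I$ for every $t$.*

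**Proof.** Take a nonzero sum (1), with value $\sigma$. Extend $a_1,\dots,a_k$ to a basis in $\mathcal A$, putting $\lambda_j=0$ for $j>k$, and change signs so that all $a_jd\ge0$. Let $E=\{j\mid a_jd=0\}$, let $Y=\{x\mid a_jx=0,\ j\in E\}$, and let $V$ be the smallest rational subspace containing $Y$. Choose the signs of the $a_j$, $j\in E$, so that $\{x\in V\mid a_jx\ge0,\ j\in E\}$ has interior points relative to $V$. As $\sigma\neq0$, the vector $c$ does not vanish on $Y$.

For $v\in V$ put
$$P=\{x\mid a_j(x-v)\ge0,\ j=1,\dots,n\},\qquad \varphi(x)=\sum_j|\lambda_j|\,a_j(x-v),$$
and let $h$ be the distance from $cv$ to the nearest integer. Every lattice point $x\in P$ has $\varphi(x)\ge|c(x-v)|\ge h$. So $\varphi\ge h$ on $P_I$. We show that

$$P^{(t)}\ne P_I\quad\text{whenever } t\sigma<h. \tag{9}$$

Let $\xi>0$, and define $x_0\in P$ by $a_j(x_0-v)=\xi$ for all $j$. By (iii) of Section 2 there is a lattice point $q$ with $0\le a_j(q-v)<\xi$ for $j\in E$. Adding a multiple of $d$, we may assume $q\in P$. For a large integer $N\ge t$, the vector $x_0+Nd-q$ is interior to the recession cone of $P$, and so is a nonnegative combination of integral vectors in this cone. Hence $x_0+Nd$ is a convex combination of finitely many lattice points of $P$.

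It follows that $x_0+id\in P^{(i)}$ for $0\le i\le N$, by an argument of Chvátal, Cook and Hartmann [3]. Indeed, assume this for some $i<N$, and let $wx\le\delta$ hold on $P^{(i)}$, with $w$ integral. If $wd\le-1$, then $w(x_0+(i+1)d)\le\delta-1$. If $wd\ge0$, then $w(x_0+(i+1)d)\le w(x_0+Nd)\le\lfloor\delta\rfloor$.

For small $\xi$ we have $\varphi(x_0+td)=\xi\sum|\lambda_j|+t\sigma<h$, which proves (9).

For (a), choose the sum so that $t\sigma<\frac12$, and $v$ so that $h=\frac12$. Truncate $P$ to a parallelepiped containing $x_0$ and the finitely many lattice points used. The same argument applies to it.

For (b), take nonzero sums $\sigma_l\to0$, with integral vectors $c_l$. As $\mathcal A$ is finite, we may assume that the basis, the signs and $V$ do not depend on $l$. In the torus $V/(V\cap\mathbb Z^n)$, of total measure $1$, the points $v$ for which $c_lv$ is at distance at least $\frac14$ from the integers form a set of measure $\frac12$. Some $v$ belongs to infinitely many of these sets. For this $v$, (9) gives $P^{(t)}\ne P_I$ for all $t$. ∎

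## 4. Some remarks

(i) For finite spanning $\mathcal A$, the two theorems show that the following are equivalent:

(a) every pointed full-dimensional $\mathcal A$-polyhedron has finite rank;

(b) the bounded $\mathcal A$-polyhedra have bounded rank;

(c) $\kappa(\mathcal A)>0$.

If $\mathcal A$ consists of the rows of an integral matrix with subdeterminants at most $\Delta$ in absolute value, Cramer's rule gives $\kappa\ge1/\Delta$.

For an irrational example, take a totally real number field of degree $n\ge2$ and discriminant $D$, and let $a_j$ be the $j$-th conjugate of an integral basis. The numbers $\lambda_ja_jd$ in (1) are then the conjugates of an element of the inverse different. Unless they all vanish, their product is at least $1/D$ in absolute value. So $\kappa\ge\min\{1,nD^{-1/n}\}$, and the translates of the irrational cone $\{x\mid a_jx\ge0\text{ for all }j\}$ have uniformly bounded rank.

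(ii) In the plane the bounds (2) agree up to a constant factor, and $\kappa$ is easy to describe. Take the vectors of $\mathcal A$ of Euclidean length $1$. A nonzero sum (1) less than $1$ has $cd=0$. For primitive $c$ and $d$ it then equals
$$2\,|a_1d|\,|a_2d|\,/\,|\det(a_1,a_2)|.$$
Since $|\det(a_1,a_2)|\,|d|\le|a_1d|+|a_2d|$, this is at least $|d|\min_j|a_jd|$, and it is at most $2/|\det(a_1,a_2)|$ times that number.

So a finite spanning set in the plane has $\kappa>0$ exactly when each of its directions is rational or badly approximable. Moreover, the polygons whose slopes lie in $[0,1]$ and have partial quotients below a fixed bound have uniformly bounded rank, whatever their size and number of sides.

(iii) Let $\alpha_1,\alpha_2$ be irrational, and let $\mathcal A=\{(1,0,0),(0,1,0),(\alpha_1,\alpha_2,1)\}$. Writing $\langle\cdot\rangle$ for the distance to the nearest integer, put $\nu=\inf_{q\ge1}q\langle q\alpha_1\rangle\langle q\alpha_2\rangle$. Then

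$$\nu/2\le\kappa\le3\nu^{1/3}. \tag{10}$$

To see this, note that $c=(p_1,p_2,q)$ has coefficients $\lambda=(p_1-q\alpha_1,\,p_2-q\alpha_2,\,q)$. If $q=0$, the sum (1) is an integer. So let $q\ne0$, and put $\Pi=|\lambda_1\lambda_2\lambda_3|\ge\nu$. Minkowski's theorem gives an integral $d\ne0$ for which each term of (1) is at most $\Pi^{1/3}$. This is the upper bound.

For the lower bound let (1) have value $\sigma$, with $0<\sigma<1$. If $|\lambda_1|>1$, then the first component of $d$ is zero and the second is not. The last two terms then have product at least $\nu^2$, so $\sigma\ge2\nu$. The case $|\lambda_2|>1$ is symmetric.

Finally let $|\lambda_1|,|\lambda_2|\le1$, and suppose $2\sigma<\nu$. As $\lambda'$ runs over the coefficient vectors of the integral $c'$ with $c'd=0$, the vectors $(\lambda_j'/\lambda_j)_j$ form a plane lattice of determinant at most $\sigma/\Pi$. It has a nonzero vector of length at most $(2\sigma/\Pi)^{1/2}<1$. For this vector $|\lambda'_1|,|\lambda'_2|<1$, so $\lambda_3'\ne0$. Hence $\nu\le\Pi(2\sigma/\Pi)^{3/2}<\nu$, a contradiction.

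Littlewood's conjecture asserts that always $\nu=0$. By (10), it is equivalent to the statement that for all irrational $\alpha_1,\alpha_2$ the parallelepipeds with these three normals have unbounded rank. By Einsiedler, Katok and Lindenstrauss [9], the exceptional pairs form a set of Hausdorff dimension zero.

(iv) Two questions are not settled here. For $n\ge3$ the exponents in (2) differ, and we have not determined the true one. Also, the proof of Theorem 2 chooses the signs of the normals. For systems $Ax\le b$ with prescribed signs, $\kappa>0$ remains sufficient for the admissible polyhedra to have bounded rank, but we do not claim that it is necessary.
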